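# Probabilistic Fulfillment with Optimal Inventory Placement: An Exact Regret Analysis

Claude

*Autonomous unpublished manuscript*

Arlotto, Keskin and Wei showed that, in a family of two-warehouse networks, probabilistic fulfillment has regret of order $\sqrt T$ over $T$ periods under every initial inventory placement. We ask which placement is best for this policy and what it costs. We first classify all networks: the minimum-inventory regret is either bounded or of order $\sqrt T$, and a connectivity test on one linear program decides which. We then consider networks in which surplus stock always has a profitable use. There, up to an error of $O(T^{1/4})$, the policy has the expected cost of a clairvoyant whose Gaussian demand noise is multiplied by an independent factor $R$ with $\mathbb P(R>r)=1/(1+r^2)$. This equivalence gives the optimal placement and the exact leading constant of the regret. It also implies that the cost of probabilistic fulfillment above the fluid benchmark is asymptotically at least $\pi/2$ times that of the optimal policy, whatever the placement. The factor $\pi/2$ is attained, and so is every larger factor.

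## 1. Introduction

An online retailer first divides its stock among warehouses and then decides, order by order, where to ship from. A standard rule for the second decision is probabilistic fulfillment (PF). In each period it solves a transportation problem with future demand replaced by its mean, and it uses the solution as routing probabilities. For a fixed inventory with a nondegenerate fluid solution, its regret is bounded in the horizon $T$ (Jasin and Kumar, 2012; Balseiro et al., 2023).

Arlotto, Keskin and Wei (2024), henceforth AKW, found that this guarantee can fail when the inventory is also a decision. Their *minimum-inventory regret* compares a policy at its best placement with a clairvoyant at the clairvoyant's best placement. They prove that it is bounded for score-based fulfillment, and that it is $\Omega(\sqrt T)$ for PF in a family of networks with two warehouses and two regions. The best placement for PF, denoted $\kappa^{\mathrm{PF}}$, is not identified. Their lower bound covers all of its possible values, and their experiments look for it by enumeration or random search.

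We ask what $\kappa^{\mathrm{PF}}$ is and how much PF loses there. Our first result gives the order of the loss in every network, with arbitrary ties in the costs (Theorem 3.1). For generic data with scarce stock, the minimum-inventory regret is $\Theta(\sqrt T)$ exactly when the fluid solution stocks two or more warehouses. The behavior found by AKW is therefore typical.

Our main result describes the expected cost of PF as a function of the placement (Theorem 3.3). It needs one assumption, which holds for instance when stock does not exceed total demand and shipping is always cheaper than losing the order. A clairvoyant effectively faces demand $T\lambda+\sqrt T\,G$, where $\lambda$ is the vector of arrival probabilities and $G$ is Gaussian. We show that PF costs as much as a clairvoyant who faces

$$T\lambda+\sqrt T\,R\,G,\qquad \mathbb P(R>r)=\frac1{1+r^2}.$$

The law of $R$ is the same for all networks. It has mean $\pi/2$ and infinite variance. The mean gives a sharp lower bound: no placement brings the cost of PF above the fluid benchmark below $\pi/2$ times that of the clairvoyant (Theorem 3.4).

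The heavy tail changes how stock should be placed. The right placement for PF solves the usual offline stochastic program, but with heavy-tailed scenarios. In the family of AKW both placements solve newsvendor problems. When the critical fractile is $1-\varepsilon$, the offline safety factor grows like $\sqrt{2\log(1/\varepsilon)}$, whereas that of PF grows like $1/\sqrt{2\varepsilon}$. Giving PF the offline placement can then multiply its regret by an arbitrarily large factor (Proposition 5.2).

### 1.1. Literature Review

PF is the fulfillment version of frequent re-solving in revenue management. Jasin and Kumar (2012) prove bounded loss under nondegeneracy, using the martingale property of inventory per remaining period. We use the same martingale, and the bounded case of Theorem 3.1 adapts their argument. Wu et al. (2015) observe that with one resource the remaining budget is hypergeometric. Bumpensanti and Wang (2020) prove a general $O(\sqrt T)$ bound and give a degenerate instance with loss $\Omega(\sqrt T)$. Our lower bound borrows the three-phase demand event used by them and by AKW. Chen and Wang (2025) argue that dual uniqueness is what governs the performance of re-solving, and Chen (2026) shows that frequent re-solving can have linear regret when actions drive a Markov state. These papers determine orders of growth and not leading constants.

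Other policies have bounded regret without nondegeneracy (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera et al., 2021). AKW prove such a bound for score-based fulfillment with explicit dependence on the network. The clairvoyant cost in our results is thus also the optimal online cost, up to a constant.

On the placement side, Epstein and Ma (2024) give multiplicative guarantees for placements computed from offline, fluid and myopic surrogates. The work closest in spirit to ours is Jasin et al. (2026). They show that the hindsight placement can be inefficient for *greedy* fulfillment when the lost-sales cost is large. We study a different policy in the long-horizon regime, and we identify the demand law for which the hindsight placement becomes the correct one.

The constant $\pi/2$ has a precedent in card guessing. Blackwell and Hodges (1957) and Diaconis and Graham (1981) compute the advantage of a guesser who watches a balanced deck being dealt. Their asymptotics contain $\pi/2$ for the same reason as ours, namely the variance of sampling without replacement. Section 5 recovers the two-color case. To our knowledge, the heavy-tailed equivalence for general networks, its consequences for placement, and the classification are new.

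Comparisons with AKW, and their theorem and example numbers, refer to their manuscript of April 24, 2024.

## 2. Inventory Placement and Online Fulfillment Model

There are warehouses $i\in[I]$, regions $j\in[J]$ and periods $t\in[T]$. One order arrives in each period. It comes from region $j$ with probability $\lambda_j>0$, independently across periods. We write $D(t)\in\{0,1\}^J$ for its indicator vector and $Z=\sum_t D(t)$ for total demand. Shipping from $i$ to $j$ costs $c_{ij}\ge0$. The index $i=0$ stands for losing the order, at cost $c_{0j}\ge0$.

For a fixed $\theta>0$, the feasible placements are
$$U_T=\Big\{\kappa\in\mathbb Z_+^I:\ \sum_i\kappa_i\le\theta T\Big\}.$$
An *instance* is a triple $(c,\lambda,\theta)$. The constants $C$, and those implicit in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on the instance. Norms are Euclidean.

### 2.1. Deterministic Fulfillment and Placement Problems

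For stock $b\ge0$ and demand $z\ge0$, let
$$F(b,z)=\min\Big\{c\cdot x:\ \sum_{i=0}^I x_{ij}=z_j\ \ (j\in[J]),\quad \sum_j x_{ij}\le b_i\ \ (i\in[I]),\quad x\ge0\Big\}.\tag{1}$$
The dual feasible set consists of the pairs $p=(\mu,\nu)$ with $\nu\ge0$ and $c_{ij}-\mu_j+\nu_i\ge0$ for all $i,j$, where $\nu_0=0$. It contains no line. Hence, with $P$ its finite set of vertices,
$$F(b,z)=\max_{p\in P}L_p(b,z),\qquad L_p(b,z)=\mu\cdot z-\nu\cdot b.\tag{2}$$
We use (2) to define $F$ on all of $\mathbb R^I\times\mathbb R^J$. The function $F$ is convex, positively homogeneous and nonincreasing in $b$. It is Lipschitz with constant $\Lambda=\max_{p\in P}\|p\|$.

The *fluid placement problem* chooses stock and flows together:
$$F^*=\min\Big\{c\cdot x:\ \sum_{i=0}^I x_{ij}=\lambda_j\ \ (j\in[J]),\quad \sum_{i\ge1}\sum_j x_{ij}\le\theta,\quad x\ge0\Big\}.\tag{3}$$
By the strict complementarity theorem of Goldman and Tucker (1956), it has an optimal solution $x^*$ and optimal multipliers $\mu^*$ and $\alpha\ge0$ such that
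$$F^*=\mu^*\cdot\lambda-\alpha\theta,\qquad \rho_{ij}:=c_{ij}-\mu_j^*+\alpha\mathbf 1\{i\ne0\}\ge0,\qquad x^*_{ij}>0\iff\rho_{ij}=0,\tag{4}$$
and such that $\alpha>0$ if and only if $x^*$ exhausts the budget $\theta$. We set $b_i^*=\sum_jx^*_{ij}$. The set of fluid-optimal placements is
$$\mathcal B=\Big\{b\ge0:\ \sum_ib_i\le\theta,\ F(b,\lambda)=F^*\Big\}.$$

Let $\bar\theta$ be the total probability of the regions worth serving, that is, those with $\min_{i\ge1}c_{ij}<c_{0j}$. If $\theta\le\bar\theta$, a solution of (3) with unused budget loses demand in such a region and can be improved. In that case every optimal solution exhausts the budget, and $\alpha>0$.

**Definition 2.1.** *The **fluid graph** $\Gamma$ is the bipartite graph between $\{0\}\cup[I]$ and $[J]$ whose edges are the pairs with $x^*_{ij}>0$. The instance is **split** if $\theta\le\bar\theta$ and the regions do not all lie in one connected component of $\Gamma$.*

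By (4), the edges of $\Gamma$ are the pairs used by at least one optimal solution of (3). So $\Gamma$ does not depend on the choice of $x^*$.

### 2.2. Minimum-Inventory Regret

Let $c^{\mathrm{PF}}(\kappa)$ be the random total cost of PF, defined in Section 3, when it starts from $\kappa$. The clairvoyant, or offline, cost is $F(\kappa,Z)$.

**Definition 2.2 (AKW).** *Let*
$$\mathrm{PF}_T=\min_{\kappa\in U_T}\mathbb E[c^{\mathrm{PF}}(\kappa)],\qquad \mathrm{OFF}_T=\min_{\kappa\in U_T}\mathbb E[F(\kappa,Z)],$$
*with minimizers $\kappa^{\mathrm{PF}}$ and $\kappa^{\mathrm{off}}$. The **minimum-inventory regret** of PF is $\mathrm{PF}_T-\mathrm{OFF}_T$.*

The decisions of any policy add up to a feasible flow for $F(\kappa,Z)$, so $c^{\mathrm{PF}}(\kappa)\ge F(\kappa,Z)$ on every path. With Jensen's inequality this gives
$$\mathbb E[c^{\mathrm{PF}}(\kappa)]\ge\mathbb E[F(\kappa,Z)]\ge F(\kappa,T\lambda)\ge TF^*\qquad(\kappa\in U_T).\tag{5}$$

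## 3. Comparison between Probabilistic and Offline Fulfillment

Let $\kappa(t)$ be the stock at the start of period $t$. Put $n_t=T-t+1$ and $b(t)=\kappa(t)/n_t$. In period $t$, PF acts as follows.

1. Before seeing the order, it selects an optimal solution $\hat x(t)$ of $F(b(t),\lambda)$.
2. If the order comes from region $j$, it assigns the order to $i\in\{0\}\cup[I]$ with probability $\hat x_{ij}(t)/\lambda_j$.

Ties in step 1 may be broken by any rule that depends on the past. All our results hold for every such rule.

### 3.1. The Order of the Regret

**Theorem 3.1.** *The minimum-inventory regret of PF is $\Theta(\sqrt T)$ in every split instance and $O(1)$ in every other instance.*

The criterion is simple for generic data with $\theta<\bar\theta$. Problem (3) then serves regions from their unique cheapest warehouses, in decreasing order of savings, and exactly one region is served in part. That region links one warehouse to the lost-sales node. Every other stocked warehouse forms a separate component with its own regions. So the instance is split if and only if at least two warehouses are stocked.

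### 3.2. The Exact Cost and the Optimal Placement

For finer results we assume that surplus stock has a profitable use.

**Assumption 3.2.** *We have $\theta\le\bar\theta$, and at least one of the following holds.*

*(a) $c_{ij}<c_{0j}$ for all $i\in[I]$ and $j\in[J]$.*

*(b) For each $i\in[I]$ and each optimal solution $x$ of (3), some region $j$ has $x_{0j}>0$ and $c_{ij}<c_{0j}$.*

Under (a), the requirement $\theta\le\bar\theta$ reads $\theta\le1$. Examples 4.1 and 5.1 of AKW satisfy (b), and their Example 5.2, with Euclidean distances as costs, satisfies (a). Neither uniqueness nor nondegeneracy is required.

Let $G$ be a centered Gaussian vector with the covariance $\operatorname{diag}(\lambda)-\lambda\lambda^\top$ of $D(1)$. Let $R>0$ be independent of $G$, with
$$\mathbb P(R>r)=\frac1{1+r^2},\qquad\text{so that}\qquad \mathbb E[R]=\int_0^\infty\frac{dr}{1+r^2}=\frac\pi2.\tag{6}$$
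A normal approximation (Lemma B.1 with unit weights) shows that, uniformly in $\kappa$,
$$\mathbb E[F(\kappa,Z)]=\mathbb E\big[F(\kappa,T\lambda+\sqrt T\,G)\big]+O(\log T).\tag{7}$$
Our main theorem is the counterpart of (7) for PF.

**Theorem 3.3.** *Under Assumption 3.2 there is $\eta>0$ such that*
$$\mathbb E[c^{\mathrm{PF}}(\kappa)]=\mathbb E\big[F(\kappa,T\lambda+\sqrt T\,R\,G)\big]+O(T^{1/4}),\tag{8}$$
*uniformly over $\kappa\in U_T$ with $\operatorname{dist}(\kappa/T,\mathcal B)\le\eta$. Under condition (a), the estimate is uniform over all of $U_T$. In either case, PF has expected cost $\mathrm{PF}_T+O(T^{1/4})$ at any $\kappa\in U_T$ that minimizes the expectation on the right of (8).*

Thus the stochastic program that yields $\kappa^{\mathrm{off}}$ also yields a near-optimal placement for PF, once its demand law is changed.

To obtain the leading constant, write $\kappa=Tb^*+\sqrt T\,u$. Let $P^*=\{p\in P:L_p(b^*,\lambda)=F^*\}$, and define
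$$h(u,\zeta)=\max_{p\in P^*}L_p(u,\zeta),\qquad \mathcal U=\Big\{u\in\mathbb R^I:\ \sum_iu_i\le0,\ \ u_i\ge0\text{ if }b_i^*=0\Big\}.$$
The function $h$ is the directional derivative of $F$ at $(b^*,\lambda)$, and $\mathcal U$ is the cone of feasible changes to $b^*$. Set
$$\Psi^{\mathrm{off}}(u)=\mathbb E[h(u,G)],\qquad \Psi^{\mathrm{PF}}(u)=\mathbb E[h(u,RG)].$$
Let $V^{\mathrm{off}}$ and $V^{\mathrm{PF}}$ be the infima of these convex functions over $\mathcal U$. They do not depend on $T$.

**Theorem 3.4.** *Under Assumption 3.2, both infima are attained and the following statements hold.*

*(i) We have $\mathrm{OFF}_T=TF^*+V^{\mathrm{off}}\sqrt T+O(\log T)$ and $\mathrm{PF}_T=TF^*+V^{\mathrm{PF}}\sqrt T+O(T^{1/4})$. In particular,*
$$\mathrm{PF}_T-\mathrm{OFF}_T=(V^{\mathrm{PF}}-V^{\mathrm{off}})\sqrt T+O(T^{1/4}).$$

*(ii) The distance from $(\kappa^{\mathrm{PF}}-Tb^*)/\sqrt T$ to $\arg\min_{\mathcal U}\Psi^{\mathrm{PF}}$ tends to zero. The same holds for $\kappa^{\mathrm{off}}$ and $\Psi^{\mathrm{off}}$.*

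*(iii) We have*
$$V^{\mathrm{PF}}\ge\frac\pi2\,V^{\mathrm{off}},$$
*with equality if and only if $u=0$ minimizes $\Psi^{\mathrm{off}}$ over $\mathcal U$. Moreover, $V^{\mathrm{off}}>0$ if and only if the instance is split.*

The quantity $V^{\mathrm{off}}\sqrt T$ is the cost of demand uncertainty that no placement or policy can avoid. By part (iii), PF adds at least 57% to it. Assumption 3.2 cannot be dropped from this statement: Appendix A gives an instance with idle stock in which the ratio is $2\pi/(\pi+2)\approx1.22$.

## 4. Regret Analysis

We prove Theorems 3.1, 3.3 and 3.4 in Sections 4.1, 4.2 and 4.3, respectively. We first collect facts that hold in every instance.

Let $\mathcal F_t$ be the information available after step 1 of period $t$. Let $C_t$ be the cost of that period, and let $A(t)\in\{0,1\}^I$ indicate the warehouse that ships, if any. Given $\mathcal F_t$, the pair $(i,j)$ is used with probability $\hat x_{ij}(t)$. Therefore
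$$\mathbb E[C_t\mid\mathcal F_t]=F(b(t),\lambda),\qquad y(t):=\mathbb E[A(t)\mid\mathcal F_t]\le b(t).\tag{9}$$
Define the martingale
$$m(t)=\sum_{s<t}\frac{y(s)-A(s)}{T-s}.$$
Since $b(s+1)=b(s)+(b(s)-A(s))/(T-s)$, we have
$$b(t)\ge b(1)+m(t),\quad\text{with equality if }y(s)=b(s)\text{ for all }s<t.\tag{10}$$
Orthogonality of martingale increments gives
$$\mathbb E\|m(t)\|^2\le v_t:=\sum_{k=n_t}^{T-1}\frac1{k^2}\le\frac2{n_t}.\tag{11}$$

For a constant $\eta>0$, to be chosen from the instance in each argument, let $\mathcal G_t=\{\max_{s\le t}\|m(s)\|\le\eta\}$. The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives $\mathbb P(\mathcal G_t^c)\le2I\exp(-\eta^2n_t/(4I))$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(1+\|m(t)\|)\mathbf 1_{\mathcal G_t^c}\big]\le Ce^{-n_t/C}.\tag{12}$$

Finally, (10) and the monotonicity of $F$ give $F(b(t),\lambda)\le F(b(1),\lambda)+\Lambda\|m(t)\|$. Taking $\kappa=\lfloor Tb^*\rfloor$ and using (9) and (11), we recover the known upper bound (Bumpensanti and Wang, 2020; AKW, Appendix A):
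$$TF^*\le\mathrm{OFF}_T\le\mathrm{PF}_T\le TF^*+O(\sqrt T).\tag{13}$$

### 4.1. Classification of Networks

When the instance is not split, we find a placement around which the one-period cost is affine, so that the fluctuations of $m(t)$ average out.

**Proposition 4.1.** *If the instance is not split, then $\mathrm{PF}_T\le TF^*+O(1)$.*

*Proof.* Suppose first that $\theta>\bar\theta$. Let $b^0$ be the stock needed to serve every region worth serving from a cheapest warehouse. Then $\sum_ib_i^0=\bar\theta$ and $F(b^0,\lambda)=F^*$. Take $\eta=(\theta-\bar\theta)/(2I)$ and $\kappa_i=\lfloor T(b_i^0+2\eta)\rfloor$. For $T\ge1/\eta$, (10) gives $b(t)\ge b^0$ on $\mathcal G_t$, so $F(b(t),\lambda)\le F^*$ there. One-period costs are bounded, and the claim follows from (9) and (12).

Now suppose that $\theta\le\bar\theta$ and that one component of $\Gamma$ contains all regions. This component contains every warehouse with $b_i^*>0$. It contains node $0$ exactly when $\theta<1$. Let $\mathcal H$ be the space of vectors $u\in\mathbb R^I$ that vanish where $b^*$ does and that, if $\theta=1$, also satisfy $\sum_iu_i=0$.

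For $u\in\mathcal H$, set $u_0=-\sum_{i\ge1}u_i$. A fixed spanning tree of the component carries a unique signed flow $w(u)$ with row sums $u_0,\dots,u_I$ and column sums zero. This flow is linear in $u$. Choose $\eta$ so that $x^*+w(u)\ge0$ whenever $\|u\|\le2\eta$.

For such $u$, the flow $x^*+w(u)$ is feasible for $F(b^*+u,\lambda)$, uses all the stock, and is supported on $\Gamma$. It is therefore complementary to the dual feasible solution $(\mu^*,\alpha\mathbf 1)$. Both are optimal, and
$$F(b^*+u,\lambda)=F^*-\alpha\,\mathbf 1\cdot u.\tag{14}$$
Since $\alpha>0$, every optimal flow for $F(b^*+u,\lambda)$ uses all the stock.

Round $Tb^*$ to a placement $\kappa\in U_T$ with $\kappa-Tb^*\in\mathcal H$ and $\|\kappa-Tb^*\|\le\sqrt I$. For large $T$, induction with (10) shows that on $\mathcal G_t$ we have $b(s)=b(1)+m(s)\in b^*+\mathcal H$ for all $s\le t$. Membership in $b^*+\mathcal H$ is preserved because empty warehouses stay empty and because, when $\theta=1$, a unit is shipped with probability $\sum_iy_i(s)=1$. Now (12), (14) and $\mathbb E[m(t)]=0$ give
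$$\mathbb E[F(b(t),\lambda)]\le F^*+C/T+Ce^{-n_t/C}.$$
Summing over $t$ proves the claim. Q.E.D.

For split instances we divide the horizon into three phases. In the first, one component of $\Gamma$ receives unusually high demand. In the second, PF rations the depleted stock of that component and routes some of its orders elsewhere. In the third, total demand returns to its mean, which makes the rationing costly in hindsight.

**Proposition 4.2.** *If the instance is split, then $\mathbb E[c^{\mathrm{PF}}(\kappa)]-\mathrm{OFF}_T=\Omega(\sqrt T)$, uniformly over $\kappa\in U_T$.*

*Proof.* At least two components of $\Gamma$ contain regions, so one of them avoids node $0$. Let $W$ and $S$ be its sets of warehouses and regions, and let $\beta=\sum_{j\in S}\lambda_j\in(0,1)$. Let $\delta>0$ be the minimum of $\alpha$ and the positive $\rho_{ij}$. By (4), every feasible flow $x$ for $F(\kappa,z)$ satisfies
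$$c\cdot x=TF^*+\mu^*\cdot(z-T\lambda)+\rho\cdot x+\alpha\Big(\theta T-\sum_{i\ge1}\sum_jx_{ij}\Big),\tag{15}$$
and the last two terms are nonnegative.

By (13), there is a constant $K$ with $\mathrm{OFF}_T\le TF^*+(K-1)\sqrt T$. If $F(\kappa,T\lambda)>TF^*+K\sqrt T$, the claim follows from (5). We may therefore assume that
$$F(\kappa,T\lambda)\le TF^*+K\sqrt T.\tag{16}$$
In an optimal flow for $F(\kappa,T\lambda)$, the stock of $W$ goes to $S$, travels outside $\Gamma$, or is unused. By (15) and (16), the last two amounts total at most $K\sqrt T/\delta$. Hence
$$\sum_{i\in W}\kappa_i\le\beta T+K\sqrt T/\delta.$$

Let $X(t)=\sum_{s\le t}(D(s)-\lambda)$. Let $N_t$ count the orders from $S$ in periods $1,\dots,t$ that are not shipped from $W$, and put $q_t=\mathbb E[N_t-N_{t-1}\mid\mathcal F_t]$. Every other order from $S$ removes a unit from $W$, so
$$\beta n_t-\sum_{i\in W}\kappa_i(t)\ \ge\ \sum_{j\in S}X_j(t-1)-N_{t-1}-K\sqrt T/\delta.\tag{17}$$
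By (9), $q_t\ge\beta-\sum_{i\in W}b_i(t)$, which is the left side of (17) divided by $n_t$.

Set $a=(K+\Lambda+\|\mu^*\|+1)/\delta$ and $\ell=\lfloor T/3\rfloor$, and take $T$ large enough that $\ell\ge T/4$. Since $\emptyset\ne S\ne[J]$, we can fix $z^0\in\mathbb R^J$ with
$$\sum_jz_j^0=0,\qquad \sum_{j\in S}z_j^0=K/\delta+2\sqrt J+5a+4.$$
Define the events
$$\begin{aligned}
E_1&=\big\{\|X(\ell)-\sqrt T z^0\|\le\sqrt T\big\},\\
E_2&=\Big\{\max_{\ell\le t\le2\ell}\|X(t)-X(\ell)\|\le\sqrt T\Big\}\cap\Big\{N_{2\ell}-N_\ell\ge\sum_{t=\ell+1}^{2\ell}q_t-\sqrt T\Big\},\\
E_3&=\big\{\|X(T)\|\le\sqrt T\big\}.
\end{aligned}$$

Let $p_0>0$ be given by Lemma B.2 with $r=\|z^0\|+2$. Then $\mathbb P(E_1)\ge p_0$ for large $T$. Given the first $\ell$ periods, each of the two conditions in $E_2$ fails with probability at most $\ell/T\le1/3$, by the inequalities of Doob and Chebyshev. On $E_1\cap E_2$ we have $\|X(2\ell)\|\le r\sqrt T$. Lemma B.2, applied to the last $T-2\ell$ orders, then gives $E_3$ conditional probability at least $p_0$. Thus $\mathbb P(E_1\cap E_2\cap E_3)\ge p_0^2/3$.

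We claim that $N_{2\ell}\ge a\sqrt T$ on $E_1\cap E_2$. For $\ell<t\le2\ell$ we have $\|X(t-1)-\sqrt Tz^0\|\le2\sqrt T$, and so
$$\sum_{j\in S}X_j(t-1)\ge(K/\delta+5a+4)\sqrt T.$$
If the claim failed, (17) would give $q_t\ge4(a+1)/\sqrt T$ for all these $t$. The second condition in $E_2$ would then give $N_{2\ell}\ge(a+1)\sqrt T-\sqrt T$, a contradiction.

Each order counted by $N_{2\ell}$ uses a pair outside $\Gamma$. On $E_1\cap E_2\cap E_3$, applying (15) to the total flow of PF and using (16), we obtain
$$c^{\mathrm{PF}}(\kappa)\ge TF^*+(\delta a-\|\mu^*\|)\sqrt T,\qquad F(\kappa,Z)\le TF^*+(K+\Lambda)\sqrt T.$$
The difference is at least $\sqrt T$ on this event and is nonnegative everywhere. Therefore
$$\mathbb E[c^{\mathrm{PF}}(\kappa)]-\mathrm{OFF}_T\ge\mathbb E[c^{\mathrm{PF}}(\kappa)-F(\kappa,Z)]\ge p_0^2\sqrt T/3.$$
Q.E.D.

The only property of PF used in this proof is $y(t)\le b(t)$. The lower bound therefore applies to every policy that never depletes a warehouse faster, in conditional expectation, than at the even rate $\kappa_i(t)/n_t$.

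*Proof of Theorem 3.1.* Combine (13) with Propositions 4.1 and 4.2. Q.E.D.

### 4.2. The Heavy-Tailed Equivalence

The proof of Theorem 3.3 has three steps. We first show that PF plans to use all of its stock, so that $b(t)$ follows the martingale $b(1)+m(t)$. We then replace the noise in the stock by noise in the demand. This is the main step, because the demand noise is a weighted sum of independent vectors and does not depend on the policy. Finally, we approximate that sum by a Gaussian and average over the period, which produces $R$.

**Lemma 4.3.** *Under Assumption 3.2 there is $\eta>0$ with the following property. If $b\ge0$, $\sum_ib_i\le1$ and $\operatorname{dist}(b,\mathcal B)\le2\eta$, then every optimal flow for $F(b,\lambda)$ uses all the stock. Under (a) one may take $\eta=2$.*

*Proof.* Under (a), a flow that leaves stock unused ships less than $1$ in total. It loses some demand, and shipping unused stock to that demand lowers the cost.

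Under (b), suppose that no $\eta$ works. Passing to a subsequence, we find a warehouse $i$, vectors $b^k\to b\in\mathcal B$, and optimal flows $x^k\to x$ that leave stock unused at $i$. The flow $x$ is feasible for $F(b,\lambda)$ and costs $F^*$, so it solves (3). Hence some $j$ has $x_{0j}>0$ and $c_{ij}<c_{0j}$. For large $k$, the flow $x^k$ can be improved by shipping from $i$ to $j$, a contradiction. Q.E.D.

Fix this $\eta$ and a placement $\kappa\in U_T$ such that $b=\kappa/T$ is within $\eta$ of $\mathcal B$. Under (a) every placement qualifies. On $\mathcal G_t$, almost surely,
$$b(s)=b+m(s),\qquad\sum_ib_i(s)\le1,\qquad y(s)=b(s)\qquad\text{for all }s\le t.\tag{18}$$
This follows by induction. The first two statements at time $s$ imply the third by Lemma 4.3, and (10) then gives the first at time $s+1$. For the second, either $\sum_i\kappa_i(s)\le n_s-1$, or $\sum_i\kappa_i(s)=n_s$ and a unit is shipped with probability one.

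**Proposition 4.4.** *Let $d(t)=\sum_{s<t}(D(s)-\lambda)/(T-s)$. For every $t\in[T]$,*
$$\big|\mathbb E[F(b(t),\lambda)]-\mathbb E[F(b,\lambda+d(t))]\big|\le Cn_t^{-3/4}.$$

*Proof.* Write $n=n_t$. By (12) and (18), replacing $b(t)$ by $b+m(t)$ changes the first expectation by at most $Ce^{-n/C}$.

For $p=(\mu,\nu)\in P$, define the duality gap at the initial state and the reduced cost of the decision in period $s$:
$$g_p=F(b,\lambda)-L_p(b,\lambda),\qquad r_p(s)=C_s-\mu\cdot D(s)+\nu\cdot A(s).$$
Dual feasibility gives $0\le r_p(s)\le C$. Consider the mean-zero sums
$$e=\sum_{s<t}\frac{C_s-\mathbb E[C_s\mid\mathcal F_s]}{T-s},\qquad Q_p=\sum_{s<t}\frac{r_p(s)-\mathbb E[r_p(s)\mid\mathcal F_s]}{T-s}.$$
Then $Q_p=e-\mu\cdot d(t)-\nu\cdot m(t)$, which we rewrite as
$$L_p(b+m(t),\lambda)+e=L_p(b,\lambda+d(t))+Q_p.\tag{19}$$

The term $e$ does not depend on $p$. Maximizing (19) over $p$ shows that $F(b+m(t),\lambda)+e$ and $F(b,\lambda+d(t))$ differ by at most $|Q_p|$, for some $p$ that attains the maximum in (2) at $(b+m(t),\lambda)$ or at $(b,\lambda+d(t))$. Since $F-L_p$ is $2\Lambda$-Lipschitz, any such $p$ satisfies
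$$g_p\le H:=2\Lambda\big(\|m(t)\|+\|d(t)\|\big).$$
Taking expectations, we obtain
$$\big|\mathbb E[F(b+m(t),\lambda)]-\mathbb E[F(b,\lambda+d(t))]\big|\le\sum_{p\in P}\mathbb E\big[|Q_p|\,\mathbf 1\{H\ge g_p\}\big].\tag{20}$$

Each summand is small for one of two reasons: a small gap $g_p$ makes $Q_p$ small, and a large gap makes the event unlikely. On $\mathcal G_s$, (9) and (18) give
$$\mathbb E[r_p(s)\mid\mathcal F_s]=F(b(s),\lambda)-L_p(b(s),\lambda)\le g_p+2\Lambda\|m(s)\|.$$
By (11) and (12), it follows that $\mathbb E[r_p(s)]\le g_p+Cn^{-1/2}$ for $s<t$. Since $r_p(s)^2\le Cr_p(s)$, orthogonality of the increments gives
$$\mathbb E[Q_p^2]\le Cn^{-1}\big(g_p+n^{-1/2}\big).$$

The bound (11) also holds for $d(t)$, so $\mathbb E[H]\le Cn^{-1/2}$. By Markov's inequality,
$$\big(g_p+n^{-1/2}\big)\,\mathbb P(H\ge g_p)\le\mathbb E[H]+n^{-1/2}\le Cn^{-1/2}.$$
The Cauchy–Schwarz inequality now bounds each summand of (20) by
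$$\big(\mathbb E[Q_p^2]\,\mathbb P(H\ge g_p)\big)^{1/2}\le Cn^{-3/4}.$$
Since $P$ is finite, the proof is complete. Q.E.D.

*Proof of Theorem 3.3.* Let $f(\sigma)=\mathbb E[F(b,\lambda+\sigma G)]$. This function is $\Lambda$-Lipschitz, because $\mathbb E\|G\|^2\le1$. In decreasing order, the weights in $d(t)$ are $1/(n_t+k-1)$ for $k=1,\dots,t-1$. Lemma B.1 gives
$$\big|\mathbb E[F(b,\lambda+d(t))]-f(\sqrt{v_t})\big|\le C\sum_{k\ge1}\frac1{k(n_t+k-1)}\le C\,\frac{1+\log n_t}{n_t}.$$
Summing over $t$ and using (9) and Proposition 4.4, we get
$$\mathbb E[c^{\mathrm{PF}}(\kappa)]=\sum_{t=1}^Tf(\sqrt{v_t})+O(T^{1/4}).$$

Next we compare the sum with an integral. For $n=n_t$ we have $0\le v_t-(1/n-1/T)\le1/n^2$. If $n\ge2$ and $x\in(n-1,n]$, then $|v_t-(1/x-1/T)|\le2/n^2$, and hence
$$\big|\sqrt{v_t}-\sqrt{1/x-1/T}\big|\le\sqrt2/n.$$
The term $n=1$ and the interval $(0,1]$ contribute $O(1)$, because $x^{-1/2}$ is integrable there. Substituting $x=Ts$, we find
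$$\sum_{t=1}^Tf(\sqrt{v_t})=T\int_0^1f\Big(\frac1{\sqrt T}\sqrt{\frac{1-s}s}\Big)\,ds+O(\log T).$$
If $s$ is uniform on $(0,1)$, then $\sqrt{(1-s)/s}$ has the law (6). The main term is thus $T\,\mathbb E[F(b,\lambda+RG/\sqrt T)]$, and homogeneity of $F$ gives (8).

For the last assertion, consider the two expectations in (8) as functions on $U_T$. Both are at least $F(\kappa,T\lambda)$ by Jensen's inequality, and both are at most $TF^*+O(\sqrt T)$ at $\lfloor Tb^*\rfloor$. A minimizer of either one therefore has $F(\kappa/T,\lambda)\le F^*+O(T^{-1/2})$. By compactness, $\operatorname{dist}(\kappa/T,\mathcal B)\le\eta$ for large $T$. So (8) applies at both minimizers, which proves the assertion. Q.E.D.

### 4.3. Optimization over Placements

The fluid placement need not be unique, so we first deal with the directions in which it can move at no cost.

**Lemma 4.5.** *Suppose that $\theta\le\bar\theta$, and let $\Psi$ be $\Psi^{\mathrm{off}}$ or $\Psi^{\mathrm{PF}}$. Then $\Psi(u)\ge h(u,0)\ge0$ on $\mathcal U$. The set $\mathcal L=\{w\in\mathcal U:h(w,0)=0\}$ is a linear subspace, and $\Psi$ is invariant under translations by $\mathcal L$. The infimum of $\Psi$ over $\mathcal U$ is attained, and the distance from any minimizing sequence to the set of minimizers tends to zero.*

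*Proof.* Since $P$ is finite, there is $\eta'>0$ such that
$$F(b^*+u,\lambda+\zeta)\ge F^*+h(u,\zeta)\ \text{ for all }u,\zeta,\quad\text{with equality if }\|u\|+\|\zeta\|\le\eta'.\tag{21}$$
For $u\in\mathcal U$ and small $\epsilon>0$, the vector $b^*+\epsilon u$ is a feasible fluid placement, so $h(u,0)\ge0$. Jensen's inequality gives $\Psi(u)\ge h(u,0)$.

The set $\mathcal L$ is a convex cone. Let $w\in\mathcal L$. For small $\epsilon>0$, an optimal flow $x$ for $F(b^*+\epsilon w,\lambda)$ solves (3). It is therefore supported on $\Gamma$ and ships $\theta$ in total, so its warehouse row sums equal $b^*+\epsilon w$. For small $\epsilon'>0$, the flow $x^*-\epsilon'(x-x^*)$ also solves (3), and its warehouse row sums equal $b^*-\epsilon\epsilon'w$. By (21), $-w\in\mathcal L$.

Thus $\mathcal L$ is a subspace. The equalities $h(\pm w,0)=0$ force $L_p(w,0)=0$ for every $p\in P^*$, which proves the invariance of $\Psi$. Also $\mathcal U+\mathcal L=\mathcal U$. On the closed cone $\mathcal U\cap\mathcal L^\perp$, compactness of the unit sphere gives $\Psi(u)\ge h(u,0)\ge\|u\|/C$. The remaining claims follow by projecting onto $\mathcal L^\perp$. Q.E.D.

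*Proof of Theorem 3.4.* Let $\zeta$ be $G$ or $RG$. In both cases $\mathbb P(\|\zeta\|>x)\le\mathbb E\|G\|^2/x^2\le x^{-2}$, so $\mathbb E[\|\zeta\|\mathbf 1\{\|\zeta\|>x\}]\le2/x$. For $\kappa\in U_T$, the vector $u=(\kappa-Tb^*)/\sqrt T$ lies in $\mathcal U$, and (21) gives
$$\mathbb E\big[F(\kappa,T\lambda+\sqrt T\zeta)\big]\ge TF^*+\sqrt T\,\mathbb E[h(u,\zeta)].\tag{22}$$
If $u$ stays bounded and $T$ is large, the two integrands agree unless $\|\zeta\|>\eta'\sqrt T/2$. On that event they differ by at most $C\sqrt T\|\zeta\|$. So for bounded $u$, (22) is an equality up to $O(1)$.

Take $\kappa=\lfloor Tb^*+\sqrt T\,u\rfloor$, where $u$ is a minimizer from Lemma 4.5. This placement is feasible for large $T$, and (7) and (8) give the upper bounds in (i). For the lower bounds, recall from the proof of Theorem 3.3 that (8) applies at $\kappa^{\mathrm{PF}}$. With $u_T=(\kappa^{\mathrm{PF}}-Tb^*)/\sqrt T$, inequality (22) gives
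$$\mathrm{PF}_T\ge TF^*+\sqrt T\,\Psi^{\mathrm{PF}}(u_T)-O(T^{1/4}).$$
This proves (i) for PF. It also shows that $u_T$ is a minimizing sequence, which proves (ii). The offline statements follow in the same way from (7).

For (iii), homogeneity of $h$ and independence of $R$ and $G$ give, for $u\in\mathcal U$,
$$\Psi^{\mathrm{PF}}(u)=\mathbb E\big[R\,\Psi^{\mathrm{off}}(u/R)\big]\ge\mathbb E[R]\,V^{\mathrm{off}}=\frac\pi2V^{\mathrm{off}},$$
because $\mathcal U$ is a cone. If $\Psi^{\mathrm{off}}(0)=V^{\mathrm{off}}$, equality holds at $u=0$. Conversely, equality at some $u$ forces $\Psi^{\mathrm{off}}(u/r)=V^{\mathrm{off}}$ for almost every $r>0$. Letting $r\to\infty$ gives $\Psi^{\mathrm{off}}(0)=V^{\mathrm{off}}$.

If the instance is not split, then $V^{\mathrm{off}}=0$ by Proposition 4.1. Conversely, suppose that $V^{\mathrm{off}}=0$. By Lemma 4.5, a minimizer lies in $\mathcal L$, so $\Psi^{\mathrm{off}}(0)=0$ and $V^{\mathrm{PF}}=0$. The regret is then $O(T^{1/4})$, and Theorem 3.1 shows that the instance is not split. Q.E.D.

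## 5. Numerical Examples

We now evaluate the constants for the family that AKW use in their lower bound.

**Example 5.1 (AKW, Example 4.1).** *Take $I=J=2$ and $\lambda_2<\theta<1$. Both regions have the same lost-sales cost $c_0$, and $c_{22}<c_{11}<c_{21}<c_0<c_{12}$.*

Define
$$k=c_{21}-c_{22},\qquad q=\frac{c_{11}-c_{22}}k,\qquad\varepsilon=\min\{q,1-q\},\qquad\sigma=\sqrt{\lambda_1\lambda_2}.$$
Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. The Mills ratio is
$$M(z)=\frac{\bar\Phi(z)}{\phi(z)}=\int_0^\infty e^{-zs-s^2/2}\,ds,\qquad\text{and it satisfies}\qquad M'(z)=zM(z)-1.$$
Finally, let $\psi(z)=\varepsilon z+M(z)/2$.

**Proposition 5.2.** *In Example 5.1, let $z^{\mathrm{off}},z^{\mathrm{PF}}\ge0$ be the unique solutions of*
$$\bar\Phi(z^{\mathrm{off}})=\varepsilon,\qquad z^{\mathrm{PF}}M(z^{\mathrm{PF}})=1-2\varepsilon.$$
*Then $V^{\mathrm{off}}=k\sigma\,\phi(z^{\mathrm{off}})$, $V^{\mathrm{PF}}=k\sigma\,\psi(z^{\mathrm{PF}})$, and*
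$$\kappa_2^{\mathrm{PF}}=\lambda_2T+\operatorname{sgn}(q-\tfrac12)\,\sigma z^{\mathrm{PF}}\sqrt T+o(\sqrt T).$$
*As the costs vary, $V^{\mathrm{PF}}/V^{\mathrm{off}}$ takes every value in $[\pi/2,\infty)$. Moreover,*
$$\lim_{T\to\infty}\frac{\mathbb E[c^{\mathrm{PF}}(\kappa^{\mathrm{off}})]-\mathrm{OFF}_T}{\mathrm{PF}_T-\mathrm{OFF}_T}=\frac{\psi(z^{\mathrm{off}})-\phi(z^{\mathrm{off}})}{\psi(z^{\mathrm{PF}})-\phi(z^{\mathrm{off}})},$$
*and this limit tends to infinity as $\varepsilon\to0$.*

*Proof.* The unique solution of (3) has $x^*_{22}=\lambda_2$, $x^*_{11}=\theta-\lambda_2$ and $x^*_{01}=1-\theta$. So the instance is split and satisfies Assumption 3.2(b). Near $(b^*,\lambda)$, it is optimal to serve region 2 from warehouse 2 as far as possible and to send all remaining stock to region 1. For $\zeta_1+\zeta_2=0$, this gives
$$h(u,\zeta)=(c_{11}-c_0)u_1+(c_{22}-c_0)u_2+k(u_2-\zeta_2)^+.$$
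This decreases strictly in $u_1$, so minimizers have $u_1=-u_2$. Put $u_2=\sigma z$, and let $\xi$ be standard normal. With $Y=\xi$ for the offline problem and $Y=R\xi$ for PF, symmetry of $Y$ gives
$$\frac{\Psi(u)}{k\sigma}=\mathbb E[(z-Y)^+]-qz=(1-q)z^++qz^-+\mathbb E[(Y-|z|)^+].\tag{23}$$
For $Y=\xi$ this is the normal newsvendor problem, whose value is $\phi(z^{\mathrm{off}})$.

For $Y=R\xi$ and $z>0$, we use
$$\mathbb E\Big[\frac z{z^2+\xi^2}\Big]=\int_0^\infty e^{-zs}\,\mathbb E[\cos(s\xi)]\,ds=M(z).$$
It follows from (6) that
$$\mathbb P(R\xi>z)=\frac12\,\mathbb E\Big[\frac{\xi^2}{z^2+\xi^2}\Big]=\frac{1-zM(z)}2=-\frac{M'(z)}2,\qquad\mathbb E[(R\xi-z)^+]=\frac{M(z)}2.$$
Minimizing (23) therefore amounts to minimizing the strictly convex function $\psi$, on the side of zero given by the sign of $q-1/2$. The first-order condition defines $z^{\mathrm{PF}}$, and Theorem 3.4(ii) gives the placement. The same theorem locates $\kappa^{\mathrm{off}}$, so (8) and the equality case of (22) give
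$$\mathbb E[c^{\mathrm{PF}}(\kappa^{\mathrm{off}})]=TF^*+k\sigma\,\psi(z^{\mathrm{off}})\sqrt T+o(\sqrt T).$$
This proves the formula for the limit.

As $\varepsilon\to0$, the expansion $M(z)=z^{-1}-z^{-3}+O(z^{-5})$ yields $z^{\mathrm{PF}}\sim(2\varepsilon)^{-1/2}$ and $z^{\mathrm{off}}\sim\sqrt{2\log(1/\varepsilon)}$. Hence
$$\phi(z^{\mathrm{off}})\sim\varepsilon\sqrt{2\log(1/\varepsilon)},\qquad\psi(z^{\mathrm{PF}})\sim\sqrt{2\varepsilon},\qquad\psi(z^{\mathrm{off}})\sim\frac1{\sqrt{8\log(1/\varepsilon)}}.$$
Both ratios in the statement therefore diverge. The ratio $V^{\mathrm{PF}}/V^{\mathrm{off}}$ is continuous in $\varepsilon\in(0,1/2]$ and equals $\pi/2$ at $\varepsilon=1/2$, so it takes every value in $[\pi/2,\infty)$. Q.E.D.

Table 1 evaluates these formulas. Its entries are limits as $T\to\infty$, not simulation results.

**Table 1.** Safety factors, and costs above $TF^*$ in units of $k\sigma\sqrt T$, for Example 5.1.

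| $\varepsilon$ | $z^{\mathrm{off}}$ | $z^{\mathrm{PF}}$ | Offline | PF at $\kappa^{\mathrm{PF}}$ | PF at $\kappa^{\mathrm{off}}$ | $V^{\mathrm{PF}}/V^{\mathrm{off}}$ |
|---|---|---|---|---|---|---|
| 0.50 | 0 | 0 | 0.399 | 0.627 | 0.627 | 1.57 |
| 0.25 | 0.67 | 0.61 | 0.318 | 0.561 | 0.562 | 1.77 |
| 0.10 | 1.28 | 1.66 | 0.175 | 0.407 | 0.413 | 2.32 |
| 0.05 | 1.64 | 2.73 | 0.103 | 0.301 | 0.325 | 2.92 |
| 0.01 | 2.33 | 6.86 | 0.027 | 0.140 | 0.211 | 5.25 |

The member of this family that AKW simulate has $c_{22}=1$, $c_{11}=2$, $c_{21}=3$ and $\lambda_1=\lambda_2=1/2$. Here $k\sigma=1$ and $q=1/2$, so
$$\mathrm{PF}_T-\mathrm{OFF}_T=\frac{\pi/2-1}{\sqrt{2\pi}}\sqrt T+O(T^{1/4}),$$
with leading constant approximately $0.228$. AKW report that $\kappa^{\mathrm{PF}}=\kappa^{\mathrm{off}}$ at every horizon they tested. This agrees with the first row of the table, where both safety factors vanish. The other rows show that the two placements can differ by order $\sqrt T$.

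An exactly solvable case gives an independent check of Theorem 3.3.

**Example 5.3.** *Take $I=J=2$, $\lambda_1=\lambda_2=1/2$ and $\theta=1$, with $c_{11}=c_{22}=0$, $c_{12}=c_{21}=1$ and $c_{01}=c_{02}=2$. Let $T$ be even and $\kappa=(T/2,T/2)$.*

Here PF removes units as if it were dealing a shuffled deck with two colors. Its expected cost $\sum_t\mathbb E|b_1(t)-1/2|$ equals the expected number of correct color guesses above $T/2$ under optimal guessing. That number is
$$2^{T-1}\Big/\binom T{T/2}-\frac12\ \sim\ \sqrt{\pi T/8}$$
(Blackwell and Hodges, 1957; Diaconis and Graham, 1981). The main term of (8) is $\sqrt T\,\mathbb E|RG_1|+O(1)=\sqrt{\pi T/8}+O(1)$, in agreement.

## 6. Conclusion

We determined the order of the minimum-inventory regret of probabilistic fulfillment in every network. When surplus stock has a profitable use, we also determined the leading constant and the optimal placement. Both follow from an equivalence between the policy and a clairvoyant facing heavy-tailed demand. A retailer that uses probabilistic fulfillment should place stock for that heavier tail. Even then, it pays at least $\pi/2$ times the unavoidable cost of uncertainty, whereas score-based fulfillment pays that cost plus a constant.

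Our error terms are for a fixed instance, and we have not tracked their dependence on the size of the network. The leading constant for general networks that violate Assumption 3.2 also remains open. Idle stock adds a drift to $b(t)$ in those networks, and Appendix A computes its effect in the simplest case.

## Appendix A: An Instance with Idle Stock

**Proposition A.1.** *Let $I=1$, $J=2$ and $\lambda_1=\lambda_2=\theta=1/2$, with $c_{11}=c_{02}=0$ and $c_{01}=c_{12}=1$. This instance is split, it violates Assumption 3.2, and*
$$\lim_{T\to\infty}\frac{\mathrm{PF}_T-TF^*}{\mathrm{OFF}_T-TF^*}=\frac{2\pi}{\pi+2}.$$

*Proof.* Only region 1 is worth serving. Thus $\bar\theta=1/2$, $F(b,\lambda)=(1/2-b)^+$ for $b\ge0$, and $F^*=0$. The edges of $\Gamma$ are $(1,1)$ and $(0,2)$, which gives the first two claims. By Lemma B.1,
$$\mathrm{OFF}_T=\mathbb E\big[(Z_1-\lfloor T/2\rfloor)^+\big]=\tfrac12\phi(0)\sqrt T+O(\log T).$$

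When $n=n_t$ periods remain, let $Y=2\kappa(t)-n$. PF ships with probability $\min\{\kappa(t)/n,1/2\}$. So the next value is $Y'=Y\pm1$, the mean increment is $Y^-/n$, and the expected cost of the period is $Y^-/(2n)$.

Set $B=2/(\pi+2)$ and
$$g(v)=\begin{cases}\pi B\,\big(\phi(v)-v\bar\Phi(v)\big),&v\ge0,\\ |v|+B\,M(|v|),&v\le0.\end{cases}$$
At zero, both branches have value $B\sqrt{\pi/2}$ and derivative $-\pi/(\pi+2)$. Using $M''(z)=M(z)+zM'(z)$, one checks that both satisfy
$$g''+|v|g'-g+2v^-=0.\tag{24}$$
Hence $g$ is twice continuously differentiable. It is positive and decreasing, and $g''$ is Lipschitz. The functions $(1+v^2)g''$ and $g-vg'$ are bounded, as the integral formula for $M$ shows.

Let $w(n,y)=\sqrt n\,g(y/\sqrt n)$. Equation (24) says that
$$-w_n+\frac{y^-}n\,w_y+\frac12w_{yy}=-\frac{y^-}n.$$
The bounds on $g$ show that $w_{nn}$, $w_{ny}$ and the Lipschitz constant of $w_{yy}$ in $y$ are $O(1/n)$, uniformly in $y$. Since $(Y'-Y)^2=1$, Taylor's formula gives, for $n\ge2$,
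$$\mathbb E[w(n-1,Y')\mid Y]-w(n,Y)=-Y^-/n+O(1/n).$$
At $n=1$ we have $Y\ge-1$, so $w(1,Y)$ is bounded. Summing over $n$ yields
$$\mathbb E[c^{\mathrm{PF}}(\kappa)]=\tfrac12\,w(T,2\kappa-T)+O(\log T),$$
uniformly in $\kappa$. Since $g$ is decreasing and $\kappa\le T/2$, we obtain $\mathrm{PF}_T=\frac12g(0)\sqrt T+O(\log T)$. Finally, $g(0)/\phi(0)=\pi B=2\pi/(\pi+2)$. Q.E.D.

## Appendix B: Normal Approximation Lemmas

Let $\mathcal Z=\{z\in\mathbb R^J:\sum_jz_j=0\}$. The vectors $D(t)-\lambda$ and $G$ lie in $\mathcal Z$. Because all $\lambda_j$ are positive, $G$ is nondegenerate on $\mathcal Z$. The first lemma is a standard application of Lindeberg's replacement method.

**Lemma B.1.** *Let $f:\mathbb R^J\to\mathbb R$ be 1-Lipschitz and let $w_1\ge\dots\ge w_n>0$. Then*
$$\Big|\mathbb E\Big[f\Big(\sum_{k=1}^nw_k(D(k)-\lambda)\Big)\Big]-\mathbb E\big[f(\|w\|G)\big]\Big|\le C\sum_{k=1}^n\frac{w_k}k,$$
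*where $C$ depends only on $\lambda$.*

*Proof.* Replace the vectors $D(k)-\lambda$ by independent copies of $G$, in the order $k=1,\dots,n$. The first replacement changes the expectation by at most $Cw_1$.

At step $k\ge2$, the terms already replaced add up to an independent copy of $\tau G$, where $\tau^2=\sum_{l<k}w_l^2\ge(k-1)w_k^2$. Integrating them out replaces $f$ by $f_\tau(z)=\mathbb E[f(z+\tau G)]$ on $\mathcal Z$. The third derivatives of $f_\tau$ are bounded by $C/\tau^2$, as one sees by placing one derivative on $f$ and two on the Gaussian density. The vectors $D(k)-\lambda$ and $G$ have the same first two moments. By Taylor's formula, step $k$ therefore changes the expectation by at most $Cw_k^3/\tau^2\le2Cw_k/k$. Summing over $k$ proves the lemma. Q.E.D.

**Lemma B.2.** *For every $r>0$ there is $p_0>0$ such that, for all large $T$, all integers $n\in[T/4,T]$ and all $z\in\mathcal Z$ with $\|z\|\le r$,*
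$$\mathbb P\Big(\Big\|\sum_{k=1}^n(D(k)-\lambda)-\sqrt T\,z\Big\|\le\sqrt T\Big)\ge p_0.$$

*Proof.* Apply Lemma B.1 with weights $T^{-1/2}$ and $f(x)=(1-\|x-z\|)^+$. With $s=n/T$, the probability is at least
$$\mathbb E\big[(1-\|\sqrt s\,G-z\|)^+\big]-C(1+\log T)/\sqrt T.$$
The expectation is positive and continuous in $(s,z)$ on the compact set $[1/4,1]\times\{z\in\mathcal Z:\|z\|\le r\}$. It is therefore bounded away from zero. Q.E.D.
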